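\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sharp Efficiency Bounds for Distribution-Free Multivariate\\ Two-Sample Testing in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the real line, the normal scores rank test is never less efficient than the $t$-test (Chernoff and Savage), and the Wilcoxon test has efficiency at least $0.864$ (Hodges and Lehmann). We settle whether such guarantees hold in $\R^d$ for ranks defined by optimal transportation, where they were known for special families of distributions. For ranks obtained by transportation to a Gaussian reference, we prove that the worst-case Pitman efficiency relative to Hotelling's $T^2$ test is exactly $4\sqrt\kappa/(1+\sqrt\kappa)^2$, where $\kappa$ is the condition number of the covariance. Hence these ranks admit no positive efficiency bound when $d\ge2$, whereas after whitening their efficiency is at least $1$ for every distribution with finite variance and Fisher information. Furthermore, we prove that whitened center-outward Wilcoxon ranks always have efficiency at least $81/125$, which is the best constant independent of the dimension. Finally, recursive equal-mass slicing gives ranks with the same limiting power in $O(N\log N)$ operations for $N$ observations. The resulting test is exactly distribution-free, is consistent against general alternatives, and is never less efficient than Hotelling's test.
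\end{abstract}

\section{Introduction}

Deciding whether two samples come from the same distribution is a basic task in machine learning. It underlies the detection of dataset shift, the evaluation of generative models, and the comparison of treatments with several outcomes. A test is \emph{distribution-free} if the null law of its statistic is the same for all data distributions at every sample size. Such a test is calibrated once and needs no resampling on new data.

On the line, rank tests are distribution-free, and two classical theorems show that this costs little or no power against shifts. The Pitman efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$~\cite{HL}, and that of the normal scores test is never below $1$~\cite{CS}. The strength of both results is that they assume nothing about the shape of the distribution.

In $\R^d$, one can define ranks by optimally matching the pooled sample to a fixed grid that approximates a reference measure~\cite{CGHH,HBCM,DS}. These ranks are exactly distribution-free. Their efficiency guarantees, however, have relied on structure such as independent coordinates or elliptical symmetry~\cite{DBS}. In addition, computing them requires solving an assignment problem as large as the sample. This leaves the following question.

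\begin{quote}
\emph{Do the Chernoff--Savage and Hodges--Lehmann theorems hold for transportation ranks without assumptions on the shape of the distribution, and can such guarantees be obtained in near-linear time?}
\end{quote}

We answer this question for all distributions with finite second moment and finite Fisher information. More precisely, for the Gaussian reference we prove that the infimum of the efficiency against shifts in a direction $h$, over distributions with covariance $\Sigma$, equals
\[
\frac{(h^\top\Sigma^{-1/2}h)^2}{|h|^2\;h^\top\Sigma^{-1}h}.
\]
The minimum over $h$ is $4\sqrt\kappa/(1+\sqrt\kappa)^2$, where $\kappa$ is the condition number of $\Sigma$. Thus the Chernoff--Savage property fails for every covariance that is not a multiple of the identity, and the efficiency can be arbitrarily close to zero.

The same formula shows how to repair the test. If the pooled sample is whitened before it is ranked, the test remains exactly distribution-free, and its efficiency is at least $1$ for every distribution and every direction. We also identify all cases of equality.

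Furthermore, we consider the spherical uniform reference, which gives the center-outward version of the Wilcoxon test. After whitening, its efficiency is at least $81/125=0.648$ in every dimension, and no larger constant has this property.

Finally, we show that the full assignment problem is unnecessary. We cut the sample and the grid into cells of equal mass by successive median splits and solve a small transportation problem between the centers of the cells. This takes $O(N\log N)$ operations and leaves the limiting power unchanged. Throughout, the dimension is fixed and statements about power are asymptotic, whereas distribution-freeness holds for every $N$.

Section~\ref{sec:prior} reviews prior work, and Section~\ref{sec:prelim} introduces the ranks and their efficiency. Sections~\ref{sec:gauss} and~\ref{sec:wilcoxon} treat the Gaussian and the spherical uniform reference, respectively. The near-linear time test is analyzed in Section~\ref{sec:fast}.

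\section{Prior work}\label{sec:prior}

Early multivariate rank tests rank each coordinate separately~\cite{Bickel,PS}. Their null distributions depend on the dependence between the coordinates. Kernel tests~\cite{Gretton} are consistent against general alternatives but are not distribution-free. The cross-match test~\cite{Rosenbaum} is distribution-free, but it has zero Pitman efficiency, as do several other tests based on geometric graphs~\cite{Bhattacharya}.

Hallin and Paindaveine~\cite{HP} proved Chernoff--Savage and Hodges--Lehmann theorems for location tests based on interdirections and pseudo-Mahalanobis ranks, within elliptical models. Their Hodges--Lehmann constant tends to $0.648$ as $d\to\infty$.

Transportation ranks were introduced in~\cite{CGHH,HBCM} and applied to two-sample and regression problems in~\cite{DS,HHH}. The work closest to ours is that of Deb, Bhattacharya, and Sen~\cite{DBS}. They derive the local power of the rank statistic studied below. They also prove efficiency bounds over several structured families, including product distributions and elliptical families, with the constant $1$ for Gaussian scores. To our knowledge, neither a bound valid for all distributions nor a counterexample to such a bound was known. Standardizing data before ranking is an established device~\cite{HP,HHH}. Our contribution concerning it is to prove that it is sufficient for a universal bound and to compute the exact loss without it.

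Our lower bound extends the convexity proof of the univariate Chernoff--Savage theorem due to Gastwirth and Wolff~\cite{GW}. Integration by parts against a nonsmooth Brenier potential is familiar from transportation proofs of Gaussian inequalities~\cite{CE}. We apply it in a single direction, to both the potential and its conjugate, with a weight on the reference side.

Recursive partitions into equal masses go back at least to~\cite{AKT}. They define the no-collision transportation maps of~\cite{NIO} and the related constructions in~\cite{SRRM,HiMAP}. We use the discretization of~\cite{NN}, which represents each cell by its center of mass. In these works, cells with the same address in the two partitions are matched. We match the cells optimally instead, as in multiscale and quantization methods~\cite{Merigot,Beugnot}, because our efficiency bounds require the limiting map to be the gradient of a convex function.

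\section{Preliminaries on optimal transportation and ranks}\label{sec:prelim}

Here we fix notation and reduce the comparison of tests to the study of one matrix.

\subsection{Optimal transportation}

Let $\mathcal P_{ac,2}$ be the set of probability measures on $\R^d$ that have a density and a finite second moment. We write $T\sharp P$ for the image of $P$ under a map $T$, and $W_2$ for the quadratic Wasserstein distance. Convergence in $W_2$ is equivalent to weak convergence together with uniform integrability of $|x|^2$~\cite{Villani}. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\begin{theorem}[Brenier~\cite{Brenier}, McCann~\cite{McCann}]\label{thm:brenier}
Let $P,\nu\in\mathcal P_{ac,2}$. Exactly one coupling of $P$ and $\nu$ minimizes $\E|X-U|^2$. It has the form $U=\nabla\phi(X)$ for a lower semicontinuous convex function $\phi:\R^d\to(-\infty,\infty]$. Any gradient of a convex function that maps $P$ to $\nu$ agrees with $\nabla\phi$ $P$-almost everywhere.
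\end{theorem}

We call $\nabla\phi$ the Brenier map and denote the convex conjugate of $\phi$ by $\phi^*$. A convex function is differentiable almost everywhere in the interior of its domain, and the boundary of the domain is a null set. Hence, almost surely, $X$ and $U$ are interior points of differentiability of $\phi$ and $\phi^*$, respectively, and
\begin{equation}\label{eq:conj}
U=\nabla\phi(X),\qquad X=\nabla\phi^*(U),\qquad \phi(X)+\phi^*(U)=X\cdot U.
\end{equation}

\subsection{Ranks and efficiency}

We observe independent vectors $X_1,\dots,X_m\sim P$ and $X_{m+1},\dots,X_N\sim Q$ and test the hypothesis $P=Q$. We put $n=N-m$ and assume that $m/N\to\lambda\in(0,1)$.

Fix a reference measure $\nu\in\mathcal P_{ac,2}$ with mean zero and covariance $s_\nu^2I$. We use two references.
\begin{itemize}
\item The standard Gaussian measure $\gamma$, for which $s_\gamma^2=1$.
\item The spherical uniform measure $\upsilon$, which is the law of $V\Theta$ with $V$ uniform on $[0,1]$ and $\Theta$ independent and uniform on the unit sphere. Here $s_\upsilon^2=1/(3d)$.
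\end{itemize}
For each $N$, fix grid points $u_1,\dots,u_N$ whose empirical measures converge to $\nu$ in $W_2$.

\begin{definition}
A \emph{rank rule} draws a uniform permutation $\tau$ independently of the data and forms the shuffled sample $Y_j=X_{\tau(j)}$. It then computes a permutation $\pi$ from $(Y_1,\dots,Y_N)$ alone and assigns the rank $R_{\tau(j)}=u_{\pi(j)}$ to $X_{\tau(j)}$.

For \emph{transportation ranks}, $\pi$ minimizes $\sum_j|Y_j-u_{\pi(j)}|^2$. For \emph{whitened transportation ranks}, $\pi$ minimizes $\sum_j|\Lambda_NY_j-u_{\pi(j)}|^2$, where $\Lambda_N$ is the inverse Cholesky factor of the empirical covariance of all $N$ points. If that matrix is singular, we set $\Lambda_N=I$.
\end{definition}

The shuffle ensures that ties are broken without using the sample labels. The rank analogue of Hotelling's statistic is
\begin{equation}\label{eq:stat}
S_N=\frac{mn}{Ns_\nu^2}\Big|\frac1n\sum_{i>m}R_i-\frac1m\sum_{i\le m}R_i\Big|^2 .
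\end{equation}

\begin{definition}
Let $\F$ be the set of all $P\in\mathcal P_{ac,2}$ whose density $f$ has finite Fisher information, that is, $\sqrt f\in H^1(\R^d)$. For $P\in\F$ we write $\Sigma$ for its covariance, which is positive definite, and $\rho=-\nabla f/f\in L^2(P)$ for its score.
\end{definition}

The next proposition is standard; see~\cite{DBS,HHH}. We include the proof because we also apply it to approximate ranks. We write $\chi_d^2(\delta)$ for the chi-square law with $d$ degrees of freedom and noncentrality $\delta$.

\begin{proposition}\label{prop:power}
For every rank rule the following statements hold.
\begin{enumerate}
\item If $P=Q$, then $(R_1,\dots,R_N)$ is a uniformly random arrangement of the grid, whatever $P$ is.
\item Let $P\in\F$ and $T\sharp P=\nu$. Assume that when $Q=P$,
\begin{equation}\label{eq:rankconv}
\frac1N\sum_{i=1}^N|R_i-T(X_i)|^2\to0\quad\text{in probability}.
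\end{equation}
If $Q$ is the translate of $P$ by $h/\sqrt N$, then $S_N$ converges in law to
\[
\chi^2_d\big(\lambda(1-\lambda)|Mh|^2/s_\nu^2\big),\qquad\text{where}\quad M=\E\big[T(X)\rho(X)^\top\big],\quad X\sim P.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $P=Q$, then $\tau$ is independent of $Y=(Y_1,\dots,Y_N)$. Given $Y$, the pairs $(X_i,R_i)$ are therefore a uniformly random arrangement of the pairs $(Y_j,u_{\pi(j)})$. This proves the first statement.

Put $c_i=\sqrt{mn/N}\,(\mathbf 1_{i>m}/n-\mathbf 1_{i\le m}/m)$. Then $\sum_i c_i=0$, $\sum_i c_i^2=1$, and $S_N=|\sum_i c_iR_i|^2/s_\nu^2$. If $(z_i)$ is a uniformly random arrangement of fixed vectors with average $\bar z$, then
\begin{equation}\label{eq:permvar}
\E\Big|\sum_ic_iz_i\Big|^2=\frac1{N-1}\sum_i|z_i-\bar z|^2\le\frac1{N-1}\sum_i|z_i|^2 .
\end{equation}
We apply this conditionally on $Y$ with $z_i=R_i-T(X_i)$. By~\eqref{eq:rankconv}, under the null hypothesis,
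\[
\sum_ic_iR_i=\sum_ic_iT(X_i)+o_P(1).
\]
Since $\sqrt f\in H^1$, the translation family is differentiable in quadratic mean. By~\cite[Theorem~7.2]{vdV}, the log-likelihood ratio of the alternative is
\[
N^{-1/2}\sum_{i>m}h\cdot\rho(X_i)-\frac{1-\lambda}2\E(h\cdot\rho(X))^2+o_P(1).
\]
The two sums are jointly asymptotically normal, and their covariance tends to $\sqrt{\lambda(1-\lambda)}\,Mh$. Le Cam's third lemma~\cite[Example~6.7]{vdV} shows that under the alternative $\sum_ic_iR_i$ converges to the normal law with this mean and covariance $s_\nu^2I$.
\end{proof}

Under the same alternative, Hotelling's statistic converges to $\chi^2_d(\lambda(1-\lambda)h^\top\Sigma^{-1}h)$ by the central limit theorem. The \emph{Pitman efficiency} of the rank test is the ratio of the two noncentralities,
\begin{equation}\label{eq:eff}
\frac{|Mh|^2}{s_\nu^2\;h^\top\Sigma^{-1}h},\qquad h\ne0 .
\end{equation}
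It is the limiting ratio of the sample size needed by Hotelling's test to the sample size needed by the rank test for the same power.

Transportation ranks satisfy~\eqref{eq:rankconv} with $T$ the Brenier map from $P$ to $\nu$; see Proposition~\ref{prop:conv}. We denote their efficiency by $e_\nu(P,h)$.

Whitened ranks satisfy~\eqref{eq:rankconv} with $T(x)=T_0(\Lambda x)$. Here $\Lambda$ is the inverse Cholesky factor of $\Sigma$, and $T_0$ is the Brenier map from $P_0=\Lambda\sharp P$ to $\nu$. Let $\rho_0$ and $M_0$ be the score and the matrix associated with $P_0$. Then $\rho(x)=\Lambda^\top\rho_0(\Lambda x)$, so $M=M_0\Lambda$. Since $h^\top\Sigma^{-1}h=|\Lambda h|^2$, the efficiency of whitened ranks is
\begin{equation}\label{eq:white}
e_\nu^{\rm w}(P,h)=e_\nu(P_0,\Lambda h),\qquad\text{where }P_0\in\F\text{ and }\Cov(P_0)=I.
\end{equation}

\subsection{Computing ranks by equal-mass slicing}

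To \emph{slice} a list of $N$ points for $J$ rounds, start with one cell containing all of them. In each round, go through the coordinates $1,\dots,d$. For each coordinate, split every current cell at its median in that coordinate into two cells whose sizes differ by at most one, breaking ties by index. If $2^{dJ}\le N$, this produces $L=2^{dJ}$ cells, each of size $\lfloor N/L\rfloor$ or $\lceil N/L\rceil$.

\begin{algorithm}[Sliced ranks]\label{alg}
The input consists of the shuffled sample $Y_1,\dots,Y_N$ and the grid $u_1,\dots,u_N$.
\begin{enumerate}
\item Compute $y_j=\Lambda_NY_j$. Put $J=\lfloor(\log_2N)/(4d)\rfloor$ and $L=2^{dJ}\le N^{1/4}$.
\item Slice $(y_j)$ for $J$ rounds into cells $A_1,\dots,A_L$. Slice $(u_j)$ in the same way into cells $C_1,\dots,C_L$.
\item Compute the centers of mass $\bar y(A_a)$ and $\bar u(C_b)$ of all cells.
\item Find nonnegative integers $n_{ab}$ that minimize $\sum_{a,b}n_{ab}|\bar y(A_a)-\bar u(C_b)|^2$ subject to $\sum_bn_{ab}=|A_a|$ and $\sum_an_{ab}=|C_b|$.
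\item Build $\pi$ by matching, in order of index, $n_{ab}$ unused points of $A_a$ to $n_{ab}$ unused points of $C_b$ for each pair $(a,b)$.
\end{enumerate}
\end{algorithm}

This is a rank rule. We show in Section~\ref{sec:fast} that its efficiency is $e^{\rm w}_\nu(P,h)$.

\section{The Gaussian reference}\label{sec:gauss}

In this section we compute the worst-case efficiency for $\nu=\gamma$.

\subsection{A lower bound}

We begin with two lemmas, which require no smoothness of the Brenier map. For a convex function $\phi$ and a vector $h\neq0$, we write
\[
\partial_h^2\phi(x)=\lim_{t\to0}\frac{2}{t^2}\big(\phi(x+th)-\phi(x)-t\,\partial_h\phi(x)\big).
\]
On each line parallel to $h$, the right derivative of $\phi$ is monotone and hence differentiable almost everywhere. By Fubini's theorem, the limit exists and is finite almost everywhere in the interior of the domain.

\begin{lemma}\label{lem:ibp}
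Let $\phi$ be convex, and let $\Omega$ be the interior of its domain. Assume that $G\in W^{1,1}(\R^d)$ is nonnegative, vanishes almost everywhere outside $\Omega$, and satisfies $\int_\Omega|\partial_h\phi|\,|\partial_hG|<\infty$. Then
\[
0\le\int_\Omega G\,\partial_h^2\phi\le-\int_\Omega\partial_h\phi\;\partial_hG .
\]
\end{lemma}

\begin{proof}
It suffices to argue on almost every line $t\mapsto x+th$ that meets $\Omega$. Such a line meets $\Omega$ in an open interval $I$. The restriction of $G$ is absolutely continuous, has an integrable derivative $G'$, and tends to zero at both ends of $I$. Let $\ell$ be the right derivative of $\phi$ along the line. It is nondecreasing, and $\ell G'$ is integrable on $I$.

Fix $t_0\in I$. Since $\int_IG'=0$, we may replace $\ell$ by $\ell-\ell(t_0)$. This difference equals $d\ell((t_0,t])$ for $t>t_0$ and $-d\ell((t,t_0])$ for $t<t_0$. Fubini's theorem then gives
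\[
-\int_I\ell\,G'\,dt=\int_IG\,d\ell\ge\int_IG\,\ell'\,dt\ge0 ,
\]
because the singular part of the measure $d\ell$ is nonnegative.
\end{proof}

\begin{lemma}\label{lem:young}
In the setting of Theorem~\ref{thm:brenier}, for any nonzero $h,v\in\R^d$ we have almost surely
\[
\partial_h^2\phi(X)\;\partial_v^2\phi^*(U)\ge(h\cdot v)^2 .
\]
\end{lemma}

\begin{proof}
Both $X$ and $U$ have densities, so $a=\partial_h^2\phi(X)$ and $b=\partial_v^2\phi^*(U)$ exist almost surely. Young's inequality gives
\[
\phi(X+th)+\phi^*(U+rv)\ge(X+th)\cdot(U+rv).
\]
By~\eqref{eq:conj}, the constant and linear terms in $(t,r)$ agree on the two sides. Therefore
\[
at^2+br^2+o(t^2+r^2)\ge2tr\,(h\cdot v).
\]
By scaling, $at^2+br^2\ge2tr\,(h\cdot v)$ for all real $t,r$. This implies $ab\ge(h\cdot v)^2$.
\end{proof}

The following inequality is the main estimate of the paper. Its weight $w$ will be needed in Section~\ref{sec:wilcoxon}.

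\begin{proposition}\label{prop:master}
Let $P\in\F$, let $\nu\in\mathcal P_{ac,2}$ have density $g$, and let $T$ be the Brenier map from $P$ to $\nu$. Put $U=T(X)$ and $M=\E[U\rho(X)^\top]$. Let $h,v\ne0$. Assume that $w\ge0$, that $wg\in W^{1,1}(\R^d)$, and that $\xi=-\partial_v(wg)/g$ belongs to $L^2(\nu)$. Then $\E\,\xi(U)=0$ and
\begin{equation}\label{eq:master}
\big(h^\top Mh\big)\;\E\big[(v\cdot X)\,\xi(U)\big]\ge(h\cdot v)^2\Big(\E\sqrt{w(U)}\Big)^2 ,
\end{equation}
where both factors on the left are nonnegative.
\end{proposition}

\begin{proof}
The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $\E\,\xi(U)=-\int\partial_v(wg)=0$.

Next, $f\in W^{1,1}$ because $\nabla f=2\sqrt f\,\nabla\sqrt f$. We apply Lemma~\ref{lem:ibp} to the pairs $(\phi,f)$ and $(\phi^*,wg)$. Its integrability hypothesis holds because $U$, $\rho(X)$, $X$, and $\xi(U)$ are square integrable. Using~\eqref{eq:conj}, we obtain
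\[
0\le\E\,\partial_h^2\phi(X)\le h^\top Mh,\qquad
0\le\E\big[w(U)\,\partial_v^2\phi^*(U)\big]\le\E\big[(v\cdot X)\,\xi(U)\big].
\]
Lemma~\ref{lem:young} gives
\[
|h\cdot v|\;\E\sqrt{w(U)}\le\E\Big[\sqrt{\partial_h^2\phi(X)}\,\sqrt{w(U)\,\partial_v^2\phi^*(U)}\Big].
\]
The Cauchy--Schwarz inequality now yields~\eqref{eq:master}.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $P\in\F$ and $\nu=\gamma$. Then $h^\top Mh\ge h^\top\Sigma^{-1/2}h$ for all $h$.
\end{proposition}

\begin{proof}
Put $C=\E[XU^\top]$. We first show that $C$ is symmetric. If $K$ is skew-symmetric, then $e^{tK}U$ has law $\gamma$. By optimality of the coupling, $t\mapsto\E[X^\top e^{tK}U]$ is maximal at $t=0$. Thus $\sum_{i,j}K_{ij}C_{ij}=0$ for every such $K$, and so $C=C^\top$.

Since $U$ has mean zero and covariance $I$, we have $\Cov(X-CU)=\Sigma-C^2$. Hence $C^2\preceq\Sigma$. The matrix square root is operator monotone, so
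\[
C\preceq(C^2)^{1/2}\preceq\Sigma^{1/2}.
\]
Now apply Proposition~\ref{prop:master} with $w=1$, for which $\xi(u)=v\cdot u$. We get
\begin{equation}\label{eq:MC}
(h\cdot v)^2\le(h^\top Mh)\,(v^\top Cv)\le(h^\top Mh)\,(v^\top\Sigma^{1/2}v).
\end{equation}
The choice $v=\Sigma^{-1/2}h$ proves the claim.
\end{proof}

\subsection{Extremal distributions}

The Chernoff--Savage property would require $|Mh|\ge|\Sigma^{-1/2}h|$. This does not follow from Proposition~\ref{prop:gauss}, since squaring does not preserve the order of matrices. We now show that rapid oscillations of the density can add any positive semidefinite matrix of rank one to $\Sigma^{-1/2}$.

\begin{proposition}\label{prop:osc}
Let $\Sigma$ be positive definite and let $p\in\R^d\setminus\{0\}$. There are measures $P_\omega\in\F$ with smooth positive densities and covariance exactly $\Sigma$ whose matrices $M_\omega$ for the Gaussian reference satisfy
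\[
M_\omega\to\Sigma^{-1/2}+pp^\top\qquad\text{as }\omega\to\infty.
\]
\end{proposition}

\begin{proof}
Put $B=\Sigma^{-1/2}$, $v=B^{-1}p$, and $c=v^\top Bv>0$. Choose $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:alpha}
(1-\alpha^2)^{-1/2}=1+c .
\end{equation}
Let $Z\sim\gamma$, and define
\[
r_\omega(t)=\frac{\alpha}{c\,\omega}\cos(\omega t),\qquad
\delta_\omega^2=\operatorname{Var}r_\omega(v\cdot Z),\qquad
A_\omega=(\Sigma-\delta_\omega^2vv^\top)^{1/2}.
\]
Since $\delta_\omega\to0$, the matrix $A_\omega$ is defined for large $\omega$ and converges to $B^{-1}$. Let $P_\omega$ be the law of $\Psi(Z)$, where
\[
\Psi(z)=A_\omega z+r_\omega(v\cdot z)\,v .
\]
The function $r_\omega$ is even, so $r_\omega(v\cdot Z)$ is uncorrelated with $Z$. Therefore $\Cov(P_\omega)=A_\omega^2+\delta_\omega^2vv^\top=\Sigma$.

The map $\Psi$ is a gradient. The Cauchy--Schwarz inequality gives $vv^\top\preceq cB^{-1}$, and so
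\[
\nabla\Psi(z)=A_\omega-\frac\alpha c\sin(\omega\,v\cdot z)\,vv^\top\succeq A_\omega-\alpha B^{-1}\succeq\frac{1-\alpha}2B^{-1}
\]
for all $z$ once $\omega$ is large. Hence $\Psi$ is the gradient of a smooth strongly convex function, and it is a diffeomorphism of $\R^d$. Its inverse $T$ is the gradient of the conjugate function. By Theorem~\ref{thm:brenier}, $T$ is the Brenier map from $P_\omega$ to $\gamma$.

The density of $P_\omega$ is $(2\pi)^{-d/2}e^{-|T(x)|^2/2}\det\nabla T(x)$. For fixed $\omega$, the first and second derivatives of $T$ are bounded, and the eigenvalues of $\nabla T$ are bounded away from zero. Thus the density has Gaussian tails, and its score grows at most linearly. It follows that $P_\omega\in\F$, and integration by parts gives
\[
M_\omega=\E\,\nabla T(\Psi(Z))=\E\big[\nabla\Psi(Z)^{-1}\big].
\]
By the Riemann--Lebesgue lemma, $\omega\,v\cdot Z$ modulo $2\pi$ converges in law to the uniform distribution. Together with the Sherman--Morrison formula, this yields
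\begin{align*}
\lim_{\omega\to\infty}M_\omega
&=\frac1{2\pi}\int_0^{2\pi}\Big(B^{-1}-\frac\alpha c\sin t\;vv^\top\Big)^{-1}dt\\
&=B+\frac1c\Big(\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1-\alpha\sin t}-1\Big)Bvv^\top B .
\end{align*}
The average in the last line equals $(1-\alpha^2)^{-1/2}$. By~\eqref{eq:alpha} and $Bv=p$, the limit is $B+pp^\top$.
\end{proof}

\subsection{The worst-case efficiency}

We can now determine the efficiency guarantee exactly.

\begin{theorem}\label{thm:exact}
Let $\Sigma$ be positive definite, and let $\kappa$ be the ratio of its largest to its smallest eigenvalue. For every $h\ne0$,
\begin{equation}\label{eq:exact}
\inf_{P\in\F,\ \Cov(P)=\Sigma}e_\gamma(P,h)=\frac{(h^\top\Sigma^{-1/2}h)^2}{|h|^2\;h^\top\Sigma^{-1}h}.
\end{equation}
The minimum of this expression over $h$ is $4\sqrt\kappa/(1+\sqrt\kappa)^2$.
\end{theorem}

\begin{proof}
We may assume that $|h|=1$, and we write $B=\Sigma^{-1/2}$. Proposition~\ref{prop:gauss} gives $|Mh|\ge h^\top Mh\ge h^\top Bh$. In view of~\eqref{eq:eff}, this proves the lower bound.

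For the upper bound, put $q=Bh-(h^\top Bh)h$, which is orthogonal to $h$. For $\varepsilon>0$, let $p=\varepsilon h-q/\varepsilon$. Then $p\cdot h=\varepsilon$, and
\[
(B+pp^\top)h=Bh+\varepsilon^2h-q=(h^\top Bh+\varepsilon^2)\,h .
\]
Applying Proposition~\ref{prop:osc} and then letting $\varepsilon\to0$ proves~\eqref{eq:exact}.

Finally, let $a\le b$ be the extreme eigenvalues of $B$, so that $b/a=\sqrt\kappa$. Since $(B-aI)(bI-B)\succeq0$, we have
\[
(a+b)\,h^\top Bh\ge|Bh|^2+ab|h|^2\ge2\sqrt{ab}\,|Bh|\,|h| .
\]
Thus the right-hand side of~\eqref{eq:exact} is at least $4ab/(a+b)^2$. If $a=b$, equality holds for every $h$. Otherwise it holds for $h=\sqrt b\,z_a+\sqrt a\,z_b$, where $z_a$ and $z_b$ are unit eigenvectors for $a$ and $b$.
\end{proof}

\begin{corollary}\label{cor:fail}
For every $d\ge2$ we have $\inf_{P\in\F,\,h\ne0}e_\gamma(P,h)=0$. Moreover, $e_\gamma(P,h)\ge1$ holds for all $h\neq 0$ and all $P\in\F$ with covariance $\Sigma$ if and only if $\Sigma$ is a multiple of the identity.
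\end{corollary}

For example, two coordinates with equal variances and correlation $0.8$ have $\kappa=9$. The worst-case efficiency is then $3/4$. Whitening removes this loss.

\begin{theorem}\label{thm:CS}
For every $d\ge1$, every $P\in\F$, and every $h\ne0$,
\[
e^{\rm w}_\gamma(P,h)\ge1 .
\]
Equality holds if and only if the component of $\Lambda X$ along $\Lambda h$ is Gaussian and independent of the component orthogonal to $\Lambda h$.
\end{theorem}

\begin{proof}
By~\eqref{eq:white}, we may assume that $\Sigma=I$ and $|h|=1$. A translation does not change $M$, so we may also assume that $\E X=0$. The inequality is then the case $\kappa=1$ of Theorem~\ref{thm:exact}.

Suppose that $|Mh|=1$. Then $h^\top Mh\le1$, and~\eqref{eq:MC} with $v=h$ gives $\E[(h\cdot X)(h\cdot U)]\ge1$. Both variables have mean zero and variance one, so $h\cdot X=h\cdot U$ almost surely. The function $\phi^*$ is finite everywhere because $\gamma$ has full support, and by~\eqref{eq:conj} it satisfies $\partial_h\phi^*(u)=h\cdot u$ almost everywhere. Hence
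\[
\phi^*(u)=\tfrac12(h\cdot u)^2+\psi(u^\perp)
\]
for a convex function $\psi$, where $u^\perp$ is the component orthogonal to $h$. It follows that $X^\perp=\nabla\psi(U^\perp)$ is independent of the Gaussian variable $h\cdot X=h\cdot U$.

Conversely, suppose that $P$ has this product form. Its Brenier map is the product of the identity along $h$ and a Brenier map on the orthogonal complement. Then $h\cdot\rho(X)=h\cdot X=h\cdot U$, and so $Mh=\E[U(h\cdot U)]=h$.
\end{proof}

\begin{remark}
These results concern ranks obtained by transportation directly to a Gaussian grid. Another normal scores test transports the data to $\upsilon$ and then transforms the radii~\cite{HHH}. The resulting map need not be a gradient, and our theorems do not cover that variant.
\end{remark}

\section{The spherical uniform reference}\label{sec:wilcoxon}

For $\nu=\upsilon$ the ranks are bounded, and~\eqref{eq:stat} is the center-outward Wilcoxon statistic. In dimension one its efficiency is at least $0.864$~\cite{HL}. For $d\ge2$ we apply Proposition~\ref{prop:master} with a radial weight.

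\begin{lemma}\label{lem:radial}
Let $d\ge2$. Let $w\in C^1([0,1])$ be nonnegative and not identically zero, with $w(0)=w(1)=0$. Then for all $P\in\F$ and $h\ne0$,
\[
e^{\rm w}_\upsilon(P,h)\ge\frac{3d^2\big(\int_0^1\sqrt w\,dr\big)^4}{\mathcal Q(w)},\qquad
\mathcal Q(w)=\int_0^1w'^2\,dr+(d-1)(d-2)\int_0^1\frac{w^2}{r^2}\,dr .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:white}, we may assume that $\Sigma=I$ and $|h|=1$. The density $g$ of $\upsilon$ is a constant multiple of $|u|^{1-d}$ on the unit ball. Put $G(u)=w(|u|)g(u)$ in the ball and $G=0$ outside it. For $u=r\theta$ with $0<r<1$ and $|\theta|=1$,
\[
\nabla G(u)=g(u)\Big(w'(r)-(d-1)\frac{w(r)}r\Big)\theta .
\]
The expression in parentheses is bounded, so this gradient is integrable. There is no boundary term on the unit sphere because $w(1)=0$. The integral of $G$ over the sphere of radius $r$ is $w(r)$, which tends to zero as $r\to0$, so there is none at the origin either. Hence $G\in W^{1,1}(\R^d)$, and Proposition~\ref{prop:master} applies with $v=h$.

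Integration by parts gives $\int_0^12ww'/r\,dr=\int_0^1w^2/r^2\,dr$. Therefore
\[
\E\,\xi(U)^2=\frac1d\int_0^1\Big(w'-(d-1)\frac wr\Big)^2dr=\frac{\mathcal Q(w)}d .
\]
Since $\E\,\xi(U)=0$ and $h\cdot X$ has variance one, we have $\E[(h\cdot X)\xi(U)]\le\sqrt{\mathcal Q(w)/d}$. Thus
\[
|Mh|\ge h^\top Mh\ge\Big(\int_0^1\sqrt w\,dr\Big)^2\sqrt{\frac d{\mathcal Q(w)}} .
\]
The claim follows from~\eqref{eq:eff} and $s_\upsilon^2=1/(3d)$.
\end{proof}

\begin{theorem}\label{thm:HL}
For every $d\ge2$, every $P\in\F$, and every $h\ne0$,
\[
e^{\rm w}_\upsilon(P,h)\ge\frac{81}{125}.
\]
No larger constant is valid in all dimensions.
\end{theorem}

\begin{proof}
For $d=2$, take $w(r)=r(1-r)$. Then $\int_0^1\sqrt w\,dr=\pi/8$ and $\mathcal Q(w)=1/3$. Lemma~\ref{lem:radial} gives the bound $9\pi^4/1024>0.85$.

For $d\ge3$, take $w(r)=r^{4/3}\eta(r)$ with $\eta(r)=(1-r^{5d/3})^2$. The substitution $t=r^{5/3}$ gives
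\[
\int_0^1\sqrt w\,dr=\frac35\int_0^1(1-t^d)\,dt=\frac35\cdot\frac d{d+1}
\]
and
\[
\mathcal I:=\int_0^1\frac{w^2}{r^2}\,dr=\frac35\int_0^1(1-t^d)^4dt=\frac35\cdot\frac{24d^4}{(d+1)(2d+1)(3d+1)(4d+1)} .
\]
Furthermore,
\[
w'^2=\tfrac{16}9r^{2/3}\eta^2+\tfrac43r^{5/3}(\eta^2)'+r^{2/3}(r\eta')^2 .
\]
The first two terms integrate to $\frac{16}9\mathcal I$ and $-\frac{20}9\mathcal I$. Since $r\eta'=-\frac{10d}3t^d(1-t^d)$, the third integrates to
\[
\frac35\cdot\frac{100d^2}9\cdot\frac{2d^2}{(2d+1)(3d+1)(4d+1)}=\frac{25(d+1)}{27}\,\mathcal I .
\]
Hence $\mathcal Q(w)=\mathcal I\,(27d^2-56d+67)/27$, and Lemma~\ref{lem:radial} yields
\[
e^{\rm w}_\upsilon(P,h)\ge\frac{81}{125}\cdot\frac{27d^2(2d+1)(3d+1)(4d+1)}{24(d+1)^3(27d^2-56d+67)} .
\]
The numerator of the last fraction exceeds its denominator by
\[
102d^4+723d^3-1413d^2-3480d-1608 .
\]
This equals $3018$ at $d=3$, and its quotient by $d^3$ is increasing in $d$. The lower bound follows.

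Sharpness can be seen from spherically symmetric distributions, as in~\cite{HP,DBS}. Let $V$ be uniform on $[0,1]$. Let $W$ be independent of $V$, with a density of finite Fisher information supported in $[1,2]$. For $\varepsilon>0$, put $V_\varepsilon=V^{1/3}+\varepsilon W$. This variable has finite Fisher information and compact support in $(0,\infty)$. Its distribution function $F$ is continuously differentiable, and its quantile function $q$ satisfies
\[
t^{1/3}\le q(t)\le t^{1/3}+2\varepsilon .
\]
Let $P$ be the law of $V_\varepsilon\Theta$, with $\Theta$ independent and uniform on the unit sphere. Then $P\in\F$ and $\Sigma=d^{-1}\E[V_\varepsilon^2]\,I$, so whitening only rescales the data and does not affect the efficiency. The Brenier map to $\upsilon$ is $T(x)=F(|x|)x/|x|$. By integration by parts and symmetry,
\[
M=\E\,\nabla T(X)=\frac1d\,\E\Big[F'(V_\varepsilon)+(d-1)\frac{F(V_\varepsilon)}{V_\varepsilon}\Big]I .
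\]
As $d\to\infty$, the efficiency therefore converges to
\[
3\int_0^1q(t)^2dt\,\Big(\int_0^1\frac t{q(t)}\,dt\Big)^2\le3\Big(\frac35\Big)^2\int_0^1(t^{1/3}+2\varepsilon)^2dt .
\]
The right-hand side tends to $81/125$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:HL} shows that dropping elliptical symmetry does not lower the dimension-free constant. We do not determine the best constant for each individual $d\ge2$.
\end{remark}

\section{Testing in near-linear time}\label{sec:fast}

It remains to show that Algorithm~\ref{alg} inherits these guarantees.

\subsection{Convergence of sliced ranks}

We first bound the error of replacing each point by the center of its cell. The argument is the usual one for median trees~\cite[Chapter~20]{DGL}, combined with a truncation. For a list $z=(z_1,\dots,z_N)$, write $\|z\|_N=(N^{-1}\sum_j|z_j|^2)^{1/2}$.

\begin{lemma}\label{lem:slice}
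Slice $y_1,\dots,y_N\in\R^d$ for $J$ rounds, where $2^{dJ}\le N$. Let $\bar y_j$ be the center of mass of the cell containing $y_j$. Then for every $K>0$,
\[
\|y-\bar y\|_N\le K\sqrt{8d}\;2^{-J/2}+\Big(\frac1N\sum_j|y_j|^2\mathbf 1_{|y_j|>K}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $y_j'$ be obtained by clipping each coordinate of $y_j$ to $[-K,K]$, and keep the same cells. Fix a coordinate. Call the range of that coordinate of $y'$ within a cell the width of the cell.

The sum of the widths is initially at most $2K$. Clipping is monotone, so splitting the cells in the fixed coordinate does not increase this sum. Splitting them in another coordinate at most doubles it. The final sum is therefore at most $2K\,2^{(d-1)J}$.

Each final cell contains at most $2N2^{-dJ}$ points and has width at most $2K$. Hence the squared width, averaged over the points, is at most $8K^22^{-J}$. Summing over coordinates gives $\|y'-\bar y'\|_N^2\le8dK^22^{-J}$.

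Finally, subtracting cell averages is an orthogonal projection for $\|\cdot\|_N$. Thus $\|y-\bar y\|_N\le\|y'-\bar y'\|_N+\|y-y'\|_N$. It remains to note that $|y_j-y_j'|\le|y_j|\mathbf 1_{|y_j|>K}$.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $P,Q\in\mathcal P_{ac,2}$ be fixed, and put $\bar P=\lambda P+(1-\lambda)Q$. Let $\Lambda$ be the inverse Cholesky factor of $\Cov(\bar P)$, and let $T_0$ be the Brenier map from $P_0=\Lambda\sharp\bar P$ to $\nu$. Then both the sliced ranks and the whitened transportation ranks satisfy
\[
\frac1N\sum_{i=1}^N|R_i-T_0(\Lambda X_i)|^2\to0\quad\text{in probability}.
\]
The same holds for transportation ranks without whitening if $\Lambda$ is replaced by $I$.
\end{proposition}

\begin{proof}
We realize the two samples as initial segments of two infinite independent sequences and argue almost surely. By the law of large numbers, $\Lambda_N\to\Lambda$, and the empirical measure of $(\Lambda Y_j)$ converges to $P_0$ in $W_2$. For $y_j=\Lambda_NY_j$ we have $\|y-\Lambda Y\|_N\to0$. Hence the empirical measure of $(y_j)$ has the same limit.

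We have $J\to\infty$, and the second moments of the lists $y$ and $u$ are uniformly integrable. Lemma~\ref{lem:slice} therefore shows that
\[
\varepsilon_N:=\|y-\bar y\|_N+\|u-\bar u\|_N\to0 .
\]
The permutation $\pi$ from Algorithm~\ref{alg} minimizes $\|\bar y-\bar u_\pi\|_N$. Two applications of the triangle inequality give
\[
\|y-u_\pi\|_N\le\min_{\pi'}\|y-u_{\pi'}\|_N+2\varepsilon_N\to W_2(P_0,\nu).
\]
This bound also holds for an exactly optimal permutation, so the rest of the proof covers all three rules.

Let $\Gamma_N$ be the empirical measure of the pairs $(\Lambda X_i,R_i)$. Its marginals converge in $W_2$ to $P_0$ and $\nu$. By lower semicontinuity of the cost, every weak limit point of $\Gamma_N$ is an optimal coupling. By the uniqueness in Theorem~\ref{thm:brenier}, $\Gamma_N$ converges in $W_2$ to $(\mathrm{id},T_0)\sharp P_0$.

Given $\delta>0$, choose a bounded continuous map $T'$ with $\|T'-T_0\|_{L^2(P_0)}\le\delta$. The convergence of $\Gamma_N$ and the law of large numbers give, respectively,
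\[
\limsup_N\|R-T'(\Lambda X)\|_N\le\delta,\qquad
\limsup_N\|T'(\Lambda X)-T_0(\Lambda X)\|_N\le\delta .
\]
Letting $\delta\to0$ along a sequence completes the proof.
\end{proof}

\subsection{The test}

The statistic $S_N$ compares only the mean ranks. The cells $C_1,\dots,C_L$ of the grid allow us to detect other alternatives as well. Define
\[
D_N=\sum_{b=1}^L\Big|\frac1n\sum_{i>m}\mathbf 1_{R_i\in C_b}-\frac1m\sum_{i\le m}\mathbf 1_{R_i\in C_b}\Big|,
\qquad
S_N^+=\begin{cases}S_N,&D_N\le N^{-1/4},\\+\infty,&D_N>N^{-1/4}.\end{cases}
\]
Fix a level $\alpha\in(0,1)$. Let $t_N$ be the $(1-\alpha)$-quantile of $S_N^+$ when the ranks are a uniformly random arrangement of the grid. This number does not depend on the data and can be tabulated in advance.

\begin{theorem}\label{thm:test}
Consider the test that computes ranks by Algorithm~\ref{alg} and rejects when $S_N^+>t_N$.
\begin{enumerate}
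\item The null law of $S_N^+$ is the same for all $P$, and the test has level $\alpha$ for every $N$.
\item The statistic is computed in $O(N\log N+d^2N+d^3)$ arithmetic operations.
\item For any fixed distinct $P,Q\in\mathcal P_{ac,2}$, the power tends to one.
\item For every $P\in\F$ and $h\ne0$, the Pitman efficiency relative to Hotelling's test is $e^{\rm w}_\nu(P,h)$. In particular, it is at least $1$ for $\nu=\gamma$ and at least $81/125$ for $\nu=\upsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Proposition~\ref{prop:power}, since $S_N^+$ depends only on the arrangement of the grid.

For the second statement, whitening costs $O(d^2N+d^3)$. Each of the $dJ\le\log_2N$ levels of slicing costs $O(N)$ by linear-time selection~\cite{BFPRT}. The centers and the cost matrix require $O(dN+dL^2)$ operations. An integral optimal solution of the transportation problem is found in $O(L^3\log(2L))$ operations~\cite{Orlin}, which is $O(N)$ because $L\le N^{1/4}$. The remaining steps cost $O(dN)$.

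We turn to the fourth statement. Under the null hypothesis, \eqref{eq:permvar} shows that the $b$-th term of $D_N$ has second moment at most $\frac N{mn}\cdot\frac{|C_b|}{N-1}$. By the Cauchy--Schwarz inequality,
\[
\E D_N=O\big(\sqrt{L/N}\big)=O(N^{-3/8}).
\]
Thus $S_N^+=S_N$ with probability tending to one. This remains true under shifts by $h/\sqrt N$, which are contiguous to the null hypothesis. Propositions~\ref{prop:power} and~\ref{prop:conv} now identify the limiting law of $S_N^+$. For $h=0$ they show that $t_N$ converges to the $(1-\alpha)$-quantile of $\chi_d^2$. For $h\ne0$ they show that the efficiency is $e_\nu^{\rm w}(P,h)$. The bounds are those of Theorems~\ref{thm:CS} and~\ref{thm:HL}, together with~\cite{HL} when $\nu=\upsilon$ and $d=1$.

For the third statement, put $T=T_0\circ\Lambda$ as in Proposition~\ref{prop:conv}. By~\eqref{eq:conj}, $T$ has a left inverse $\bar P$-almost everywhere. Hence $T\sharp P\ne T\sharp Q$. Choose a Lipschitz function $\chi$ with $|\chi|\le1$ whose integrals under these two measures differ by some $\delta>0$. Proposition~\ref{prop:conv} and the law of large numbers give
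\[
\Big|\frac1n\sum_{i>m}\chi(R_i)-\frac1m\sum_{i\le m}\chi(R_i)\Big|\to\delta\quad\text{in probability}.
\]
Replacing each $R_i$ by the center of its cell changes the left-hand side by $O(\|u-\bar u\|_N)$, which tends to zero by Lemma~\ref{lem:slice}. After this replacement, the left-hand side is at most $D_N$. Therefore $D_N\ge\delta/2$ with probability tending to one. Since $t_N$ is finite for large $N$, the test rejects with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, \emph{On optimal matchings}, Combinatorica, 4 (1984).

\bibitem{Beugnot} G. Beugnot, A. Genevay, K. Greenewald, and J. Solomon, \emph{Improving approximate optimal transport distances using quantization}, in Uncertainty in Artificial Intelligence, 2021.

\bibitem{Bhattacharya} B. B. Bhattacharya, \emph{A general asymptotic framework for distribution-free graph-based two-sample tests}, J. R. Stat. Soc. Ser. B, 81 (2019).

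\bibitem{Bickel} P. J. Bickel, \emph{On some asymptotically nonparametric competitors of Hotelling's $T^2$}, Ann. Math. Statist., 36 (1965).

\bibitem{BFPRT} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, \emph{Time bounds for selection}, J. Comput. System Sci., 7 (1973).

\bibitem{Brenier} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math., 44 (1991).

\bibitem{CS} H. Chernoff and I. R. Savage, \emph{Asymptotic normality and efficiency of certain nonparametric test statistics}, Ann. Math. Statist., 29 (1958).

\bibitem{CGHH} V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry, \emph{Monge--Kantorovich depth, quantiles, ranks and signs}, Ann. Statist., 45 (2017).

\bibitem{CE} D. Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal., 161 (2002).

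\bibitem{DBS} N. Deb, B. B. Bhattacharya, and B. Sen, \emph{Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport}, arXiv:2104.01986.

\bibitem{DS} N. Deb and B. Sen, \emph{Multivariate rank-based distribution-free nonparametric testing using measure transportation}, J. Amer. Statist. Assoc., 118 (2023).

\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.

\bibitem{GW} J. L. Gastwirth and S. S. Wolff, \emph{An elementary method for obtaining lower bounds on the asymptotic power of rank tests}, Ann. Math. Statist., 39 (1968).

\bibitem{Gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola, \emph{A kernel two-sample test}, J. Mach. Learn. Res., 13 (2012).

\bibitem{HBCM} M. Hallin, E. del Barrio, J. Cuesta-Albertos, and C. Matr\'an, \emph{Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach}, Ann. Statist., 49 (2021).

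\bibitem{HHH} M. Hallin, D. Hlubinka, and \v{S}. Hudecov\'a, \emph{Efficient fully distribution-free center-outward rank tests for multiple-output regression and MANOVA}, J. Amer. Statist. Assoc., 118 (2023).

\bibitem{HP} M. Hallin and D. Paindaveine, \emph{Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks}, Ann. Statist., 30 (2002).

\bibitem{HL} J. L. Hodges and E. L. Lehmann, \emph{The efficiency of some nonparametric competitors of the $t$-test}, Ann. Math. Statist., 27 (1956).

\bibitem{McCann} R. J. McCann, \emph{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J., 80 (1995).

\bibitem{Merigot} Q. M\'erigot, \emph{A multiscale approach to optimal transport}, Computer Graphics Forum, 30 (2011).

\bibitem{NN} E. Negrini and L. Nurbekyan, \emph{Applications of no-collision transportation maps in manifold learning}, arXiv:2304.00199.

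\bibitem{NIO} L. Nurbekyan, A. Iannantuono, and A. M. Oberman, \emph{No-collision transportation maps}, J. Sci. Comput., 82 (2020).

\bibitem{Orlin} J. B. Orlin, \emph{A faster strongly polynomial minimum cost flow algorithm}, Oper. Res., 41 (1993).

\bibitem{PS} M. L. Puri and P. K. Sen, \emph{Nonparametric Methods in Multivariate Analysis}, Wiley, 1971.

\bibitem{Rosenbaum} P. R. Rosenbaum, \emph{An exact distribution-free test comparing two multivariate distributions based on adjacency}, J. R. Stat. Soc. Ser. B, 67 (2005).

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{HiMAP} T. Wang, Q. Huang, J. Zhu, and C. Meng, \emph{HiMAP: Hilbert mass-addressed parameterization for multivariate barycenters and Fr\'echet regression}, arXiv:2603.03674.

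\bibitem{SRRM} Y. Zhang, T. Wang, and J. Zhang, \emph{SRRM: Improving recursive transport surrogates in the small-discrepancy regime}, arXiv:2603.18781.

\end{thebibliography}
\end{document}
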